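\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Div}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\co}{\overline{\operatorname{co}}\,}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{hypD}{Hypotheses (D$_\Phi$)}
\newtheorem*{hypDiv}{Hypothesis (Div)}

\title{A Sharp Sobolev--Orlicz Threshold for the Relaxation\\ of Differential Inclusions in Wasserstein Spaces}
\author{Claude}
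\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Relaxation theorem of Bonnet and Frankowska concerns continuity equations whose admissible velocities are Lipschitz in space and in the measure. We keep the second requirement and replace the first by a local bound on $\int\Phi(|\nabla v|)$, where $\Phi$ is a Young function. In dimension $d\geq2$, for velocities with bounded divergence and solutions with bounded densities, we prove that the theorem remains true if and only if $\int_1^\infty\lambda^{-2}\log\Phi(\lambda)\dd\lambda=+\infty$. If $\Phi$ dominates a power $\lambda^p$ with $p>d$, the same criterion applies to all compactly supported measures, with no bound on the divergence. In particular, relaxation can fail for velocities that lie in $W^{1,p}_{\rm loc}$ for every finite $p$. Our counterexamples are incompressible, start from a smooth density, and depend on the measure only through its barycentre. Each admissible control generates exactly one trajectory, and the same dynamics has no relaxation gap for any finite number of agents.
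\end{abstract}

\section{Introduction}

In mean-field control, a large population is described by a curve of probability measures $\mu(\cdot)$, transported by a velocity field which depends on a control and on the population itself. Bonnet and Frankowska \cite{BF20} showed that such systems can be handled as \textit{differential inclusions}
\begin{equation*}
\partial_t\mu(t)\in-\Div\big(V(t,\mu(t))\mu(t)\big),
\end{equation*}
where $V(t,\mu)$ is a set of vector fields. Their \textit{Relaxation theorem} \cite[Thm. 5]{BF20} says that every trajectory of the convexified inclusion is a uniform limit of trajectories of the original one. Convexification therefore leaves the value of a Mayer problem with continuous cost unchanged \cite[Prop. 1]{BF20}. The theory was developed in \cite{BF21}, and extended to unbounded supports in \cite{BWF}. In all three works, relaxation is obtained for fields that are Lipschitz in space. It is also noted in \cite{BWF} that no counterpart of the DiPerna--Lions theory of Sobolev fields \cite{DL,AC} was known for non-local equations.

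In this article, we determine how much Sobolev regularity the Relaxation theorem needs when $d\geq2$. We keep the Lipschitz dependence on the measure, and we only ask that the gradients of the admissible fields be locally bounded in an Orlicz space $L^\Phi$. For fields with bounded divergence and solutions with bounded densities, the theorem holds exactly when
\begin{equation}
\tag{O}\label{eq:O}
\int_1^{+\infty}\frac{\log\Phi(\lambda)}{\lambda^2}\dd\lambda=+\infty.
\end{equation}
Both boundedness restrictions can be removed if $\Phi$ dominates a power $\lambda^p$ with $p>d$. For instance, if $\Phi(\lambda)=\exp(\lambda/\log^\gamma\lambda)$ for large $\lambda$, the theorem is true for $\gamma\leq1$ and false for $\gamma>1$.

The main part of the work is the necessity of \eqref{eq:O}. Whenever the integral converges, we build a system
\begin{equation}
\label{eq:System}
\partial_t\mu(t)+\Div\Big(\big(b+u(t)g+\kappa\,a(\mu(t))e_2\big)\mu(t)\Big)=0,\qquad a(\mu):=\int_{\R^d}x_2\dd\mu(x),
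\end{equation}
with controls $u(t)\in\{-1,1\}$, whose value for a linear cost drops when the controls are allowed to range over $[-1,1]$. Here $b$ and $g$ are divergence-free, $\nabla b$ is locally in $L^\Phi$, and $b$ is autonomous if $d\geq3$. The field $g$ and the initial density are smooth, and $\kappa\in(0,1]$ is arbitrary. Each control with values $\pm1$ generates a unique trajectory. There is no gap when $\kappa=0$, nor when the initial measure is finitely supported. The gap is thus a mean-field effect, which needs both the interaction and infinitely many agents.

In finite dimension, relaxation holds under conditions of Osgood--Kamke type \cite{Pia}. It fails for continuous right-hand sides by an example of Pli\'s \cite{Plis}, a version of which is $\dot x_1=\pm1$, $\dot x_2=x_1^2+\sqrt{|x_2|}$. This example concerns one exceptional trajectory, of the kind that the DiPerna--Lions theory discards. We borrow from it the term $x_1^2$, which detects chattering. Our task is to produce the effect of the square root from an incompressible Sobolev flow acting on a smooth density.

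For single-valued non-local equations, well-posedness under an Osgood condition is proved in \cite{IS}. Classical flows of fields with sub-exponentially integrable gradients are studied in \cite{ANS}. Sobolev flows can lose all fractional regularity \cite{ACM}, and we follow \cite{ACM} in assembling rescaled copies of one building block. Such a loss of regularity does not decide our question, since it already occurs for $\Phi(\lambda)=\exp(\lambda/\log\lambda)$ \cite[Thm. 2.1]{BN}, where we prove that relaxation holds. Finally, the Osgood condition was recently shown to be sharp for uniqueness in the linear incompressible equation \cite{CK,LLT}. In our examples, the linear equations obtained by freezing the interaction are uniquely solvable from every compactly supported probability measure.

Section \ref{section:Preli} collects the classical results that we use. In Section \ref{section:DiffInc}, we state the characterisation and prove that \eqref{eq:O} is sufficient. The counterexample is built in Section \ref{section:Gap}, and Section \ref{section:Example} turns it into an evacuation problem with the largest possible gap.

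\section{Preliminaries}
\label{section:Preli}

We write $\Pcal_c(\R^d)$ for the set of compactly supported probability measures, $\Pcal(K)$ for those supported in $K$, and $W_1$ for the Wasserstein distance. We set $\mathcal M_1(\mu):=\int|x|\dd\mu$, and denote closed balls by $B(x,R)$, the Lebesgue measure by $\Lcal^d$ and pushforwards by $f_\#\mu$. A \textit{solution} of
\begin{equation}
\label{eq:CE}
\partial_t\mu(t)+\Div\big(w(t)\mu(t)\big)=0,\qquad\mu(0)=\mu^0,
\end{equation}
is a $W_1$-continuous curve of probability measures on $[0,T]$, supported in a common compact set, which satisfies \eqref{eq:CE} in the sense of distributions. It is \textit{bounded} if $\mu(t)\leq C\Lcal^d$ for some $C$ and all $t$. The first item below follows from the superposition principle, and the second is the DiPerna--Lions theorem (see \cite{AC,DL}).

\begin{thm}
\label{thm:Flows}
Let $\mu^0\in\Pcal_c(\R^d)$, and let $w$ be a Carath\'eodory field such that $|w(t,x)|\leq m(t)(1+|x|)$ for some $m\in L^1([0,T])$.
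\begin{enumerate}
\item[(a)] If $\dot x=w(t,x)$ has a unique solution $X_t(x)$ from each initial point $x$, then $(X_t)_\#\mu^0$ is the only solution of \eqref{eq:CE}.
\item[(b)] If $w\in L^1([0,T],W^{1,1}_{\rm loc})$ and $A:=\int_0^T\|\Div w(t)\|_\infty\dd t<+\infty$, there is an almost everywhere unique measurable family of integral curves $X_t(x)$, with $X_0(x)=x$, such that $(X_t)_\#\Lcal^d\leq e^A\Lcal^d$. If $\mu^0$ has a bounded density, then $(X_t)_\#\mu^0$ is the only bounded solution of \eqref{eq:CE}.
\end{enumerate}
\end{thm}

We need three facts on measurable selections, for which we refer to \cite[Chapter 8]{AF}.

\begin{thm}
\label{thm:Selection}
Let $E,E'$ be separable Banach spaces, let $F:[0,T]\rightrightarrows E$ be measurable with closed non-empty values, and let $\eta>0$.
\begin{enumerate}
\item[(a)] For each measurable $w:[0,T]\to E$, some measurable selection $f$ of $F$ satisfies $\|f(t)-w(t)\|\leq\operatorname{dist}(w(t),F(t))+\eta$ almost everywhere.
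\item[(b)] If $P:E\to E'$ is continuous, each measurable selection of $P(F(\cdot))$ is the image under $P$ of a measurable selection of $F$.
\item[(c)] If $F$ is integrably bounded, $I\subset[0,T]$ is an interval and $w$ is a measurable selection of $\co F$, some measurable selection $f$ of $F$ satisfies $\|\int_I(f-w)\dd t\|\leq\eta$.
\end{enumerate}
\end{thm}

A \textit{Young function} is a convex, strictly increasing map $\Phi:\R_+\to\R_+$ with $\Phi(0)=0$. Its inverse is concave, and it defines the norm $\|f\|_\Phi:=\inf\{l>0:\int\Phi(|f|/l)\dd x\leq1\}$. For a set $E$ of finite positive measure, Jensen's inequality gives
\begin{equation}
\label{eq:Jensen}
\frac1{\Lcal^d(E)}\int_E|f|\dd x\leq\|f\|_\Phi\,\Phi^{-1}\Big(\frac1{\Lcal^d(E)}\Big).
\end{equation}
Integrating $\lambda^{-2}$ over $\{(q,\lambda):0<q<\log\Phi(\lambda)\}$ in both orders shows that \eqref{eq:O} is equivalent to
\begin{equation}
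\label{eq:O2}
\int_0^{+\infty}\frac{\mathrm{d}q}{\Phi^{-1}(e^q)}=+\infty.
\end{equation}

\section{Differential inclusions with Sobolev velocities}
\label{section:DiffInc}

Let $V:[0,T]\times\Pcal_c(\R^d)\rightrightarrows C^0(\R^d,\R^d)$. Following \cite{BF20}, we denote by $V_K(t,\mu)\subset C^0(K,\R^d)$ the set of restrictions of its elements to a compact set $K$. The set $\co V(t,\mu)$ consists of the fields whose restriction to each $K$ lies in the closed convex hull of $V_K(t,\mu)$.

\begin{Def}
A curve $\mu(\cdot)$ is a \textit{trajectory} of $V$ from $\mu^0$ if it solves \eqref{eq:CE} for a Carath\'eodory field $w$ with $w(t)\in V(t,\mu(t))$ for almost every $t$. A \textit{relaxed trajectory} is a trajectory of $\co V$. We say that \textit{relaxation holds} for $(V,\mu^0)$ if each relaxed trajectory from $\mu^0$ is a limit of trajectories from $\mu^0$, in $W_1$ and uniformly on $[0,T]$. We say that \textit{bounded relaxation holds} if each bounded relaxed trajectory is such a limit of bounded trajectories.
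\end{Def}

\begin{hypD}
The sets $V(t,\mu)$ are non-empty and closed for locally uniform convergence. There is a positive $m\in L^1([0,T])$ and, for each compact $K\subset\R^d$, there are positive $l_K,L_K\in L^1([0,T])$ with the following properties, the last three being required for almost every $t$.
\begin{enumerate}
\item[$(i)$] For each $\mu$, the map $t\mapsto V_K(t,\mu)$ is measurable and has closed values.
\item[$(ii)$] $|v(x)|\leq m(t)(1+|x|+\mathcal M_1(\mu))$ for all $\mu\in\Pcal_c(\R^d)$, $v\in V(t,\mu)$ and $x\in\R^d$.
\item[$(iii)$] If $\mu\in\Pcal(K)$ and $v\in V(t,\mu)$, then $v\in W^{1,1}_{\rm loc}$ and $\int_K\Phi\big(|\nabla v|/l_K(t)\big)\dd x\leq1$.
\item[$(iv)$] If $\mu,\nu\in\Pcal(K)$, the Hausdorff distance between $V_K(t,\mu)$ and $V_K(t,\nu)$ is at most $L_K(t)W_1(\mu,\nu)$.
\end{enumerate}
\end{hypD}

\begin{hypDiv}
The fields in $(iii)$ also satisfy $|\Div v|\leq l_K(t)$ almost everywhere in $K$.
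\end{hypDiv}

Hypotheses (D) of \cite{BF20} have the bound $\Lip(v\,;K)\leq l_K(t)$ in place of $(iii)$. The closedness of $V(t,\mu)$ is a normalisation, since taking closures does not change the closed sets $V_K(t,\mu)$.

\begin{thm}
\label{thm:Main}
Let $d\geq2$, $T>0$, and let $\Phi$ be a Young function. The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:O} holds.
\item[(b)] Bounded relaxation holds for every $V$ satisfying \textnormal{(D$_\Phi$)} and \textnormal{(Div)}, and every $\mu^0\in\Pcal_c(\R^d)$ with a bounded density.
\end{enumerate}
If $\Phi(\lambda)\geq\lambda^p$ for some $p>d$ and all large $\lambda$, they are also equivalent to the following.
\begin{enumerate}
\item[(c)] Relaxation holds for every $V$ satisfying \textnormal{(D$_\Phi$)} and every $\mu^0\in\Pcal_c(\R^d)$.
\end{enumerate}
\end{thm}

In cases (b) and (c), a $W_1$-continuous final cost has the same infimum over trajectories and over relaxed trajectories, both taken bounded in case (b). When \eqref{eq:O} fails, Theorem \ref{thm:Gap} below shows that even this equality is lost.

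\begin{rmk}
Statement (b) covers classes of fields with no common modulus of continuity. Let $\lambda_0:=0$ and $\lambda_{j+1}:=\exp(\exp\lambda_j)$, and let $\Phi$ have slope $e^{\lambda_j}$ on $[\lambda_j,\lambda_{j+1}]$. Then $\log\Phi\geq\lambda_j$ on $[\lambda_j+1,2\lambda_j+2]$, so \eqref{eq:O} holds. However, $\Phi(\lambda_j)\leq\lambda_j\log\lambda_j$ for $j\geq1$. Bumps of height one and radius $1/\lambda_j$ therefore have gradients bounded in $L^\Phi$ when $d\geq2$.
\end{rmk}

In the rest of this section we assume \eqref{eq:O}, and we prove (b) and (c) together.

\subsection{A stability estimate}

Fix a relaxed trajectory $\mu(\cdot)$, bounded in case (b), with supports in $B(0,R_0)$. Let $R(\cdot)$ solve $\dot R=m(1+2R)$ with $R(0)=R_0$, and set $K:=B(0,R(T)+1)$. Choose a smooth function $0\leq\zeta\leq1$ supported in the interior of $K$ and equal to $1$ on $B(0,R(T))$. Put $(p,\theta):=(1,1)$ in case (b), and $\theta:=1-d/p$ in case (c).

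Given $\ell\in L^1([0,T])$, let $\Fcal$ be the set of Carath\'eodory fields $w$ such that $w(t)\in W^{1,1}_{\rm loc}$ and
\begin{equation}
\label{eq:Class}
\|w(t)\|_\infty,\ \|\nabla w(t)\|_\Phi,\ \|\nabla w(t)\|_{L^p}\leq\ell(t),\qquad\text{and in case (b),}\quad\|\Div w(t)\|_\infty\leq\ell(t),
\end{equation}
for almost every $t$. These bounds are preserved by convex combinations and by mollification in space. They are also preserved by uniform limits of fields supported in $K$. Indeed, \eqref{eq:O} forces $\Phi(\lambda)/\lambda\to+\infty$, so the gradients converge weakly in $L^1$ by the Dunford--Pettis theorem, and convex integrals are weakly lower semicontinuous. Hence we can take $\ell:=C(m+l_K)$ with $C$ so large that $\zeta v\in\Fcal$ whenever $v$ is measurable and $v(t)\in\co V_K(t,\nu(t))$ for some measures $\nu(t)\in\Pcal(K)$.

Let $w_\varepsilon$ be the mollification of $w\in\Fcal$ at scale $\varepsilon$. By \eqref{eq:Jensen}, and by Morrey's inequality in case (c),
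\begin{equation}
\label{eq:Moll}
\Lip(w_\varepsilon(t))\leq C\ell(t)\Phi^{-1}(\varepsilon^{-d}),\qquad\|w(t)-w_\varepsilon(t)\|\leq C\ell(t)\varepsilon^\theta,
\end{equation}
where the last norm is that of $L^1$ in case (b), and that of $L^\infty$ in case (c). Define
\begin{equation*}
\omega(D):=D+\inf_{\varepsilon>0}\big(\Phi^{-1}(\varepsilon^{-d})D+\varepsilon^\theta\big).
\end{equation*}
This function is concave and increasing, and $\omega(D)\leq D(2+\Phi^{-1}(D^{-d/\theta}))$. The substitution $D=e^{-\theta q/d}$ and \eqref{eq:O2} give $\int_0^1\mathrm{d}D/\omega(D)=+\infty$.

In case (c), \eqref{eq:Moll} yields $|w(t,x)-w(t,y)|\leq C\ell(t)\omega(|x-y|)$, so Theorem \ref{thm:Flows}(a) applies by Osgood's criterion. In case (b), Theorem \ref{thm:Flows}(b) applies. In both cases, each $w\in\Fcal$ has a flow $X^w$, and we set
\begin{equation*}
D_t(w,w'):=\int|X^w_t-X^{w'}_t|\dd\mu^0\ \geq\ W_1\big((X_t^w)_\#\mu^0,(X_t^{w'})_\#\mu^0\big).
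\end{equation*}

\begin{prop}
\label{prop:Stab}
There is a non-decreasing function $\Omega:\R_+\to\R_+$, with $\Omega(\eta)\to0$ as $\eta\to0$, such that the following holds. If $w,w'\in\Fcal$ and $e\in L^1([0,T],\R_+)$ satisfy
\begin{equation*}
\int|w-w'|(t,X_t^{w'})\dd\mu^0\leq e(t)+L_K(t)D_t(w,w')
\end{equation*}
for almost every $t$, then $\sup_tD_t(w,w')\leq\Omega(\|e\|_{L^1})$. In particular, $\sup_tD_t(w,w_\varepsilon)\leq\Omega(C\varepsilon^\theta)$ for all $w\in\Fcal$.
\end{prop}

\begin{proof}
For all $w,w'\in\Fcal$, we have
\begin{equation}
\label{eq:Moll2}
\int|w-w_\varepsilon|(t,X_t^{w'})\dd\mu^0\leq C\ell(t)\varepsilon^\theta.
\end{equation}
This follows from \eqref{eq:Moll}, using in case (b) that the densities of $(X_t^{w'})_\#\mu^0$ are bounded uniformly in $t$ and $w'$. Replacing $w$ by $w_\varepsilon$ and optimising over $\varepsilon$, we obtain
\begin{equation*}
\int|w(t,X_t^w)-w(t,X_t^{w'})|\dd\mu^0\leq C\ell(t)\,\omega(D_t),
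\end{equation*}
where $D_t:=D_t(w,w')$. Therefore $D_t\leq\|e\|_{L^1}+\int_0^t(C\ell+L_K)(t')\,\omega(D_{t'})\dd t'$. The function $G(z):=\int_1^z\mathrm{d}D/\omega(D)$ is an increasing bijection from $(0,+\infty)$ onto $\R$. Bihari's inequality gives the claim with $\Omega(\eta):=G^{-1}(G(\eta)+\|C\ell+L_K\|_{L^1})$ and $\Omega(0):=0$. The last assertion follows from \eqref{eq:Moll2}.
\end{proof}

\subsection{Relaxation under condition (O)}

We use the two-step scheme of \cite{BF20}: first chatter along the given curve, then correct the result into a trajectory. The linear Filippov estimate is no longer available, so we replace it by corrections with a small time delay.

\begin{proof}[Proof that (a) implies (b) and (c) in Theorem \ref{thm:Main}]
Call $(v,\nu)$ a \textit{pair} if $\nu(\cdot)$ is a $W_1$-continuous curve with $\supp\nu(t)\subset B(0,R(t))$, and $v$ is a measurable selection of $t\mapsto V_K(t,\nu(t))$. This set-valued map is measurable by $(i)$ and $(iv)$. Set $\mu^v(t):=(X_t^{\zeta v})_\#\mu^0$, and call $\sup_tW_1(\nu(t),\mu^v(t))$ the \textit{defect} of the pair. By $(ii)$, integral curves of $\zeta v$ satisfy $|\dot x|\leq m(1+|x|+R)$. Hence $\supp\mu^v(t)\subset B(0,R(t))$.

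\smallskip
\textit{Step 1: there are pairs $(v,\mu)$ with arbitrarily small defect.} Let $w\in\Fcal$ be $\zeta$ times the field driving $\mu(\cdot)$, so that $\mu(t)=(X_t^w)_\#\mu^0$ by Theorem \ref{thm:Flows}. Apply Theorem \ref{thm:Selection}(c) on the intervals of finer and finer subdivisions of $[0,T]$. This gives selections $v^j$ of $V_K(\cdot,\mu(\cdot))$ such that $w^j:=\zeta v^j$ satisfies $\sup_t\|\int_0^t(w^j-w)\dd t'\|_\infty\to0$.

Fix $\varepsilon>0$. The fields $E^j(t):=\int_0^t(w^j_\varepsilon-w_\varepsilon)\dd t'$ tend to zero in $C^1$, uniformly in $t$. With $Y:=X^{w_\varepsilon}$, we deduce that
\begin{equation*}
\int_0^t(w^j_\varepsilon-w_\varepsilon)(t',Y_{t'})\dd t'=E^j(t,Y_t)-\int_0^t\nabla E^j(t',Y_{t'})\,w_\varepsilon(t',Y_{t'})\dd t'
\end{equation*}
tends to zero uniformly. By \eqref{eq:Moll} and Gr\"onwall's lemma, $\sup_tD_t(w^j_\varepsilon,w_\varepsilon)\to0$. Proposition \ref{prop:Stab} then gives $\limsup_j\sup_tD_t(w^j,w)\leq2\Omega(C\varepsilon^\theta)$, and $\varepsilon$ is arbitrary.

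\smallskip
\textit{Step 2: reduction of the defect.} Let $(v,\nu)$ have defect at most $\eta$, and let $0<\eta'\leq\eta$. We claim that there is a pair $(v',\nu')$ with defect at most $\eta'$ such that
\begin{equation}
\label{eq:Correction}
\int_0^T\|v'(t)-v(t)\|_{C^0(K)}\dd t\leq\Omega_1(\eta):=C_1\eta+\|L_K\|_{L^1}\Omega(C_1\eta),
\end{equation}
where $C_1:=T+2\|L_K\|_{L^1}$. Choose $h>0$ such that $\int_I\ell\leq\eta'$ on all intervals $I$ of length at most $h$. We require that
\begin{equation*}
\nu'(t)=\mu^{v'}\big(\max\{t-h,0\}\big),\qquad v'(t)\in V_K(t,\nu'(t)),
\end{equation*}
and that $\|v'(t)-v(t)\|_{C^0(K)}\leq L_K(t)W_1(\nu(t),\nu'(t))+\eta$. These conditions can be met successively on the intervals $[jh,(j+1)h]$. Indeed, $\nu'$ is determined there by the values of $v'$ on $[0,jh]$, it satisfies the support condition, and $v'$ is then provided by $(iv)$ and Theorem \ref{thm:Selection}(a).

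The defect of $(v',\nu')$ is at most $\eta'$ by the choice of $h$. Moreover,
\begin{equation*}
\|v'(t)-v(t)\|_{C^0(K)}\leq L_K(t)\big(D_t(\zeta v,\zeta v')+2\eta\big)+\eta.
\end{equation*}
Proposition \ref{prop:Stab} gives $D_t(\zeta v,\zeta v')\leq\Omega(C_1\eta)$, and \eqref{eq:Correction} follows.

\smallskip
\textit{Step 3: passage to the limit.} Given $\eta>0$, choose $\eta\geq\eta_0>\eta_1>\dots$ tending to zero with $\sum_j\Omega_1(\eta_j)\leq\eta$. Steps 1 and 2 produce pairs $(v_j,\nu_j)$ with defects at most $\eta_j$, such that $\nu_0=\mu$ and $\|v_{j+1}-v_j\|\leq\Omega_1(\eta_j)$ in $L^1([0,T],C^0(K,\R^d))$. Thus $v_j$ converges in this space and almost everywhere to some $v_*$, and $\zeta v_*\in\Fcal$.

By Proposition \ref{prop:Stab}, the curves $\mu^{v_j}$ converge uniformly to $\mu_*:=(X^{\zeta v_*})_\#\mu^0$, and so do the curves $\nu_j$. Hence $\zeta=1$ on $\supp\mu_*(t)$, and $v_*(t)\in V_K(t,\mu_*(t))$ by $(i)$ and $(iv)$. Applying Theorem \ref{thm:Selection}(b) along an increasing sequence of balls, we extend $v_*$ to a Carath\'eodory selection of the closed sets $V(t,\mu_*(t))$. So $\mu_*(\cdot)$ is a trajectory, bounded in case (b), and $\sup_tW_1(\mu(t),\mu_*(t))\leq\eta+\Omega(\eta)$.
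\end{proof}

\section{A Mayer problem with a relaxation gap}
\label{section:Gap}

We now take $T=2$, which is no restriction after a rescaling of time. System \eqref{eq:System} corresponds to
\begin{equation*}
V^\kappa(t,\mu):=\big\{b(t,\cdot)+ug+\kappa\,a(\mu)e_2\ :\ u\in\{-1,1\}\big\}.
\end{equation*}
Its trajectories are the solutions of \eqref{eq:System} with measurable controls $u:[0,2]\to\{-1,1\}$. Its relaxed trajectories are those with $u:[0,2]\to[-1,1]$. The next result completes the proof of Theorem \ref{thm:Main}.

\begin{thm}
\label{thm:Gap}
Let $d\geq2$, and let $\Phi$ be a Young function for which \eqref{eq:O} fails. There exist a continuous divergence-free field $b$, independent of time if $d\geq3$, a smooth autonomous divergence-free field $g$, and a probability measure $\mu^0$ with a $C_c^\infty$ density, such that $V^\kappa$ satisfies \textnormal{(D$_\Phi$)} and \textnormal{(Div)} for all $\kappa\in[0,1]$ and the following holds.
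\begin{enumerate}
\item[(a)] For each $\kappa\in[0,1]$, every control with values in $\{-1,1\}$ generates exactly one trajectory from $\mu^0$. All relaxed trajectories from $\mu^0$ are bounded.
\item[(b)] For each $\kappa\in(0,1]$, the minimum of $a(\mu(2))$ over the relaxed trajectories from $\mu^0$ is $0$, whereas its infimum $\Delta_\kappa$ over the trajectories from $\mu^0$ is positive.
\item[(c)] Relaxation holds for $(V^0,\nu^0)$ for every $\nu^0\in\Pcal_c(\R^d)$. It holds for $(V^\kappa,\nu^0)$ for every $\kappa\in[0,1]$ and every finitely supported $\nu^0$.
\end{enumerate}
\end{thm}

The mechanism is as follows. Any control with values $\pm1$ raises the barycentre slightly, and the interaction turns this into a slow vertical translation of the crowd. The drift stirs a small cell and then undoes the stirring. Without translation, the agents return to their places. With it, enough of them are displaced by a much larger amount, and a shear converts this displacement into a further rise of the barycentre. Each cell has a twin carrying the complementary density, so that the stirring itself never moves the barycentre. The failure of \eqref{eq:O} allows infinitely many such stages to fit into a finite time.

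\subsection{The amplifying cell}

The stirring is an area-preserving Smale horseshoe. We write $z=(x_1,x_2)$ for points of the plane, and use the rotated coordinates $\xi_1:=(x_1-x_2)/\sqrt2$ and $\xi_2:=(x_1+x_2)/\sqrt2$. Let $S:\R\to[-1,1]$ be smooth, with $S(\xi)=\operatorname{sign}\xi$ for $|\xi|\geq1/4$. In these coordinates, consider the divergence-free fields
\begin{equation*}
h_1:=(0,4S(\xi_1)),\qquad h_2:=(\log4)(\xi_1,-\xi_2),\qquad h_3:=(-4S(\xi_2),0),
\end{equation*}
and the rectangles $Q_\pm:=\{|\xi_1\mp1|\leq1/2,\ |\xi_2|\leq2\}$. Following $h_1,h_2,h_3$ for one unit of time each, a point of $Q_\pm$ moves as
\begin{equation*}
(\xi_1,\xi_2)\ \mapsto\ (\xi_1,\xi_2\pm4)\ \mapsto\ \big(4\xi_1,\tfrac14\xi_2\pm1\big)\ \mapsto\ F(\xi):=\big(4(\xi_1\mp1),\tfrac14\xi_2\pm1\big).
\end{equation*}
These orbits stay in $B(0,9)$, with $|\xi_1|\geq1/2$ during the first step and $|\xi_2|\geq1/2$ during the third. Multiplying the stream functions by a cutoff, we make the $h_i$ vanish outside $B(0,11)$ without changing them on $B(0,10)$. On the ball of radius $1/4$ around the current point of such an orbit, the field being followed is affine. Its gradient is $0$ for $h_1$ and $h_3$, and $(\log4)\operatorname{diag}(1,-1)$ for $h_2$.

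Let $Q_k$ be the set of points $\xi$ with $F^j(\xi)\in Q_+\cup Q_-$ for $0\leq j<k$. It consists of $2^k$ rectangles of size $4^{1-k}\times4$, so its area is $16\cdot2^{-k}$.

Fix a non-negative $\beta\in C_c^\infty((0,1))$ with integral $1$. Let $h(t,z)$ be $1$-periodic in $t$, and equal to $\sum_{i=1}^33\beta(3t-i+1)h_i(z)$ for $t\in[0,1]$. The \textit{cell} with parameters $k\geq1$ and $r,\tau>0$ is the field
\begin{equation*}
c(t,z):=\frac{rk}{\tau}\,h\Big(\frac{kt}{\tau},\frac zr\Big)\quad\text{for }t\in[0,\tau],\qquad c(t,z):=-c(3\tau-t,z)\quad\text{for }t\in[2\tau,3\tau],
\end{equation*}
with $c:=0$ at all other times. It is smooth, divergence-free and supported in $B(0,11r)$, and
\begin{equation}
\label{eq:CellBounds}
|c|\leq Crk/\tau,\qquad|\nabla c|\leq Ck/\tau,\qquad|\partial_tc|\leq Crk^2/\tau^2,
\end{equation}
for an absolute constant $C$. Its flow $\bar Y$ satisfies $\bar Y_{3\tau-t}=\bar Y_t$, so $\bar Y_{3\tau}$ is the identity.

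\begin{prop}
\label{prop:Echo}
Let $\tau<1/12$, and let $\alpha$ be continuous with $0<\delta\leq\alpha(t)\leq r4^{-k}$ on $[0,3\tau]$. Then the flow $Y$ of $c+\alpha e_2$ satisfies
\begin{equation*}
\int_{rQ_k}\big|(Y_{3\tau}(z)-z)\cdot e_1\big|^2\dd z\geq r^2\tau^2\,8^k\delta^2.
\end{equation*}
\end{prop}

\begin{proof}
Let $z\in rQ_k$. On $B(\bar Y_t(z),r/4)$, the field $c(t)$ is affine with gradient $(\log4)j'(t)\operatorname{diag}(1,-1)$. Here $j$ is a smooth function which is non-decreasing from $0$ to $k$ on $[0,\tau]$, equals $k$ on $[\tau,2\tau]$, and satisfies $j(3\tau-t)=j(t)$. The vector $e_2$ has rotated coordinates $(-1,1)/\sqrt2$. As long as $|Y_t(z)-\bar Y_t(z)|\leq r/4$, the rotated coordinates of $Y_t(z)-\bar Y_t(z)$ are therefore
\begin{equation*}
-\frac1{\sqrt2}\int_0^t4^{j(t)-j(t')}\alpha(t')\dd t'\qquad\text{and}\qquad\frac1{\sqrt2}\int_0^t4^{j(t')-j(t)}\alpha(t')\dd t'.
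\end{equation*}
This vector has length at most $3\tau r<r/4$, so the formula holds up to time $3\tau$. Since $j(3\tau)=0$ and $x_1=(\xi_1+\xi_2)/\sqrt2$, we obtain
\begin{equation*}
(Y_{3\tau}(z)-z)\cdot e_1=\frac12\int_0^{3\tau}\big(4^{j(t)}-4^{-j(t)}\big)\alpha(t)\dd t\geq\frac14\,\tau\,4^k\delta,
\end{equation*}
where we kept only the interval $[\tau,2\tau]$. It remains to square this bound and multiply by the area $16r^22^{-k}$.
\end{proof}

\subsection{Construction of the system}

\textit{Scales.} Set
\begin{equation*}
k_n:=\lceil(9/8)^n\rceil,\qquad r_n:=2^{-k_n/10},\qquad\delta_n:=r_n4^{-k_n},\qquad\tau_n:=\frac{k_n}{\Phi^{-1}(r_n^{-2})}+\frac1{n^2}.
\end{equation*}
Write $r_n^{-2}=e^{q_n}$. For large $n$, we have $k_n\leq C(q_n-q_{n-1})$, whence $k_n/\Phi^{-1}(r_n^{-2})\leq C\int_{q_{n-1}}^{q_n}\mathrm{d}q/\Phi^{-1}(e^q)$. Since \eqref{eq:O2} fails, the series $\sum\tau_n$ converges. From now on $n\geq n_0$, where $n_0\geq1$ is so large that
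\begin{equation*}
\sum_{n\geq n_0}\tau_n<\frac1{12},\qquad11r_n<2^{-n-1}\quad\text{for all }n\geq n_0.
\end{equation*}
The times $t_n:=1+5\sum_{j\geq n}\tau_j$ lie in $(1,3/2)$ and decrease to $1$. Stage $n$ occupies $[t_{n+1},t_n]$, of length $5\tau_n$.

Let $c_n$ be the cell with parameters $(k_n,r_n,\tau_n)$, translated so that it starts at time $t_{n+1}$ and is centred at $(3\cdot2^{-n-1},0)$. Its spatial support lies in a compact subset of the open strip
\begin{equation*}
\Sigma_n:=(2^{-n},2^{-n+1})\times\R.
\end{equation*}
Its twin $c_n(t,z-2e_1)$ is supported in $\Sigma_n':=\Sigma_n+2e_1$. We also define the non-negative Lipschitz function
\begin{equation*}
\chi(t):=\sum_n\tau_n\,\beta\Big(\frac{t-t_{n+1}}{\tau_n}-3\Big).
\end{equation*}
Thus $c_n$ runs during the first three fifths of stage $n$, when $\chi=0$. In the fourth fifth, $\chi$ has a pulse of integral $\tau_n^2$.

\smallskip
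\textit{Fields.} Choose a smooth probability density $\sigma=\sigma_0+\sigma_1$ on $\R$, with $\sigma_0,\sigma_1\geq0$, as follows. The function $\sigma_0$ is supported in $[-8,-6]$, is symmetric about $-7$, and has mass $1/2$. The function $\sigma_1$ is supported in $[-1,4]$, and for some constant $\gamma_1>0$,
\begin{equation*}
\sigma_1(x_1)=\gamma_1(2+x_1),\qquad\sigma_1(x_1+2)=\gamma_1(2-x_1)\qquad\text{for }x_1\in[0,1].
\end{equation*}
Take $\psi,f_0\in C_c^\infty((-11,-3))$ such that $\psi=1$ and $f_0(x_1)=(x_1+7)^2-\text{const}$ on $[-10,-4]$, the constant being chosen so that $\int f_0\sigma=0$. Take $f_1\in C_c^\infty((-1,2))$ with $f_1(x_1)=-x_1$ on $[0,1]$ and $\int f_1\sigma=0$. This is possible because $\sigma$ is positive just to the left of $0$. For $(t,z)\in\R\times\R^2$, set
\begin{align*}
\hat b(t,z)&:=\sum_n\big(c_n(t,z)+c_n(t,z-2e_1)\big)+\big(f_0(x_1)+\chi(t)f_1(x_1)\big)e_2,\\
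g(z)&:=\psi(x_1)e_1-x_2\psi'(x_1)e_2.
\end{align*}
If $d=2$, we take $b:=\hat b$. If $d\geq3$, we use $x_3$ as a clock and take $b(x):=\hat b(x_3,z)+e_3$, where $z=(x_1,x_2)$. The formula for $g$ is the same in all dimensions.

Since $\tau_n\geq n^{-2}$, we have $r_nk_n^2/\tau_n^2\to0$. By \eqref{eq:CellBounds}, the field $\hat b$ is then bounded, continuous, smooth outside $\{t=1\}$, and Lipschitz in $t$ uniformly in $z$. At each time, at most one cell and its twin are non-zero. Moreover, $|\nabla c_n|\leq C\Phi^{-1}(r_n^{-2})$ on a disc of area $121\pi r_n^2$, so that
\begin{equation*}
\int_{\R^2}\Phi\big(|\nabla c_n(t,z)|/C\big)\dd z\leq121\pi
\end{equation*}
for all $n$ and $t$. By convexity of $\Phi$, and Fubini's theorem if $d\geq3$, this gives (D$_\Phi$)-$(iii)$ with $l_K$ constant. Both $b$ and $g$ are divergence-free, $g$ has linear growth, $|a(\mu)|\leq\mathcal M_1(\mu)$, and $a$ is $1$-Lipschitz for $W_1$. Hence $V^\kappa$ satisfies (D$_\Phi$) and (Div).

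\smallskip
\textit{Initial measure.} Let $M:=\sup|\hat b|$ and $H:=15M+1$. Choose an even probability density $\varsigma\in C_c^\infty(\R)$ which is a positive constant on $[-H,H]$, and set $\rho^0(z):=\sigma(x_1)\varsigma(x_2)$. For some $\gamma_0>0$, we have
\begin{equation}
\label{eq:Density}
\rho^0(x_1,x_2)=\gamma_0(2+x_1),\qquad\rho^0(x_1+2,x_2)=\gamma_0(2-x_1)\qquad\text{on }[0,1]\times[-H,H].
\end{equation}
If $d=2$, let $\mu^0:=\rho^0\Lcal^2$, and let $\vartheta$ be the Dirac mass at $0\in\R$. If $d\geq3$, let $\mu^0:=\rho^0\Lcal^2\otimes\vartheta^{\otimes(d-2)}$, where $\vartheta$ is a probability measure whose density is smooth, supported in $[-1/2,1/2]$ and at least $1$ on $[-1/12,0]$. In both cases,
\begin{equation}
\label{eq:Layers}
a(\mu^0)=0,\qquad\vartheta([-\tau_n,0])\geq\tau_n.
\end{equation}

\subsection{Characteristics and motion of the barycentre}

Given $\alpha\in C^0([0,2])$ and a control $u$ with values in $[-1,1]$, consider the field $b+ug+\alpha e_2$. If $d\geq3$, an agent starting with $x_3=s$ has $x_3(t)=s+t$, and its first two coordinates solve
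\begin{equation}
\label{eq:Layer}
\dot z=\hat b(t+s,z)+u(t)g(z)+\alpha(t)e_2.
\end{equation}
We call $s$ the \textit{layer} of the agent. If $d=2$, the only layer is $s=0$.

\begin{prop}
\label{prop:Char}
Equation \eqref{eq:Layer} has a unique solution $Z^s_t(z)$ from each point $z$. Its flow preserves area and maps each strip $\Sigma_n,\Sigma_n'$ onto itself. Moreover, \eqref{eq:System} has a solution for every $\kappa\in[0,1]$, every control with values in $[-1,1]$ and every initial measure $\nu^0\in\Pcal_c(\R^d)$.
\end{prop}

\begin{proof}
The horizontal velocity vanishes in a neighbourhood of each line bounding one of the strips. An integral curve which meets such a line therefore stays on it at all times. So the plane splits into invariant pieces: the strips, and the complement of their union. On each piece, the right-hand side of \eqref{eq:Layer} is unchanged if we delete all the cells supported elsewhere. The resulting field is divergence-free, has linear growth, and is locally Lipschitz in $z$ uniformly in time. This proves the assertions on $Z^s$.

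Let $X^{\alpha,u}$ be the corresponding flow in $\R^d$. By Ascoli's theorem and uniqueness,
\begin{equation}
\label{eq:Continuity}
\alpha_j\to\alpha\text{ uniformly and }u_j\rightharpoonup^*u\text{ in }L^\infty\quad\Longrightarrow\quad X^{\alpha_j,u_j}\to X^{\alpha,u}\text{ locally uniformly}.
\end{equation}
By Theorem \ref{thm:Flows}(a), the solutions of \eqref{eq:System} from $\nu^0$ are exactly the curves $(X_t^{\alpha,u})_\#\nu^0$ with
\begin{equation}
\label{eq:Fixed}
\alpha(t)=\kappa\,a\big((X_t^{\alpha,u})_\#\nu^0\big).
\end{equation}
On $\supp\nu^0$, we have $|X_t^{\alpha,u}|\leq C(1+\int_0^t|\alpha|)$, with $C$ independent of $\alpha$ and $u$. So every solution of \eqref{eq:Fixed} lies in the closed convex set $\{|\alpha(t)|\leq Ce^{Ct}\}$. The right-hand side of \eqref{eq:Fixed} maps this set continuously into an equi-Lipschitz subset of itself, and Schauder's theorem provides a solution.
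\end{proof}

The next identity is the key to the construction. It holds exactly, and all its terms are non-negative.

\begin{prop}
\label{prop:Identity}
Suppose that $|\alpha|\leq(e^2-1)M$. Set $\mu(t):=(X_t^{\alpha,u})_\#\mu^0$ and $y(t):=\int_0^tu(t')\dd t'$. Then
\begin{equation}
\label{eq:Identity}
\frac{\mathrm d}{\mathrm dt}a(\mu(t))=\alpha(t)+\frac{y(t)^2}2+\frac{\gamma_0}2\int\chi(t+s)\sum_n\int_{\Sigma_n}\big|(Z_t^s(z)-z)\cdot e_1\big|^2\dd z\dd\vartheta(s).
\end{equation}
The bound on $\alpha$ is satisfied by every solution of \eqref{eq:Fixed} with $\nu^0=\mu^0$ and $\kappa\in[0,1]$.
\end{prop}

\begin{proof}
An agent starting with $x_1\in[-8,-6]$ has abscissa $x_1+y(t)\in[-10,-4]$, where $g=e_1$. All the other agents stay in $\{x_1\geq-1\}$, where $g=0$. Hence
\begin{equation*}
\frac{\mathrm d}{\mathrm dt}a(\mu(t))=\alpha(t)+\iint\hat b(t+s,Z_t^s(z))\cdot e_2\,\rho^0(z)\dd z\dd\vartheta(s).
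\end{equation*}
The last term is at most $M$ in absolute value, so Gr\"onwall's lemma proves the final assertion.

Under the bound on $\alpha$, an integral curve in one of the strips moves vertically by at most $2e^2M\leq15M$. If it ever meets the support of a cell or of a twin, it must start with $|x_2|\leq H$, where \eqref{eq:Density} applies. We now fix $s\in[-1/2,1/2]$ and compute the contributions of the three parts of $\hat b$.

\smallskip
\textit{The shear $f_0$.} By the symmetry of $\sigma_0$, its contribution is $\int f_0(x_1+y(t))\sigma_0(x_1)\dd x_1=y(t)^2/2$.

\smallskip
\textit{The cells.} Let $t+s\in[t_{n+1},t_{n+1}+3\tau_n]$, and let $\rho_t:=\rho^0\circ(Z_t^s)^{-1}$ be the density of the layer. The contribution of the cells is
\begin{equation*}
\int c_n(t+s,z)\cdot e_2\,\big(\rho_t(z)+\rho_t(z+2e_1)\big)\dd z.
\end{equation*}
Take $z$ in the support of $c_n$, and follow backwards the two curves which reach $z$ and $z+2e_1$ at time $t$. On $[t_{n+1}-s,t]$, the fields in $\Sigma_n$ and $\Sigma_n'$ are translates of each other, because $\chi(\cdot+s)=0$. So the curves differ by $2e_1$ on this interval. Before it, both move vertically. Their initial abscissae thus differ by $2$, and \eqref{eq:Density} gives $\rho_t(z)+\rho_t(z+2e_1)=4\gamma_0$. A compactly supported divergence-free field has zero integral, so the contribution vanishes.

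\smallskip
\textit{The shear $f_1$.} Write $x_1':=Z_t^s(z)\cdot e_1$. We have $f_1(x_1')=f_1(x_1)$ on $\supp\rho^0\setminus\bigcup_n\Sigma_n$. In $\Sigma_n$, we have $x_1'=x_1$ unless the curve has met the support of $c_n$. Since $\int f_1\sigma=0$, it follows that
\begin{equation*}
\int f_1(x_1')\rho^0(z)\dd z=\gamma_0\sum_n\int_{\Sigma_n}(x_1-x_1')(2+x_1)\dd z.
\end{equation*}
For any smooth function $\phi$ of $x_1$, preservation of area and $\Div c_n=0$ give
\begin{equation*}
\int_{\Sigma_n}\big(\phi(x_1')-\phi(x_1)\big)\dd z=\int_0^t\int_{\Sigma_n}\nabla\phi\cdot c_n(t'+s,z)\dd z\dd t'=0.
\end{equation*}
With $\phi(x_1):=2x_1+x_1^2/2$, we have $(x_1-x_1')(2+x_1)=\phi(x_1)-\phi(x_1')+(x_1-x_1')^2/2$. This yields the last term of \eqref{eq:Identity}.
\end{proof}

\subsection{The gap}

\begin{proof}[Proof of Theorem \ref{thm:Gap}]
\textit{Item (b).} Let $\mu(\cdot)$ be a relaxed trajectory from $\mu^0$, and set $\alpha(t):=\kappa\,a(\mu(t))$. By \eqref{eq:Layers} and \eqref{eq:Identity}, we have $\alpha(0)=0$ and $\dot\alpha\geq\kappa\alpha+\kappa y^2/2$. Hence $\alpha$ is non-negative and non-decreasing.

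Consider the flow with $\alpha=0$ and $u=0$. At a time when $\chi(t+s)\neq0$, each cell of the layer $s$ has either not started, or has finished and returned every agent to its place. So the right-hand side of \eqref{eq:Identity} vanishes, and $\alpha=0$ solves \eqref{eq:Fixed}. We obtain a relaxed trajectory $\bar\mu(\cdot)$ with $a(\bar\mu(t))=0$ for all $t$, and the relaxed minimum is $0$.

Since $k_{n+1}\leq\frac98k_n+1$ and $\tau_n\geq n^{-2}$, we have
\begin{equation*}
\frac{\tau_n^5\,r_n^2\,8^{k_n}\delta_{n+1}^2}{\delta_n}=\tau_n^5\,2^{4.9k_n-4.2k_{n+1}}\geq n^{-10}\,2^{0.175k_n-4.2}\longrightarrow+\infty.
\end{equation*}
Thus there is $n_\kappa\geq n_0$, independent of the control, such that
\begin{equation}
\label{eq:Gain}
\tfrac12\kappa\gamma_0\,\tau_n^5\,r_n^2\,8^{k_n}\delta_{n+1}^2\geq\delta_n\qquad\text{for all }n\geq n_\kappa.
\end{equation}
We claim that along every relaxed trajectory from $\mu^0$, and for all $n\geq n_\kappa$,
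\begin{equation}
\label{eq:Induction}
\alpha(t_{n+1})\geq\delta_{n+1}\quad\Longrightarrow\quad\alpha(t_n)\geq\delta_n.
\end{equation}
If this fails, then $\delta_{n+1}\leq\alpha<\delta_n=r_n4^{-k_n}$ on $[t_{n+1},t_n]$ by monotonicity. Let $s\in[-\tau_n,0]$. In this layer, the cell $c_n$ and the following pulse of $\chi$ act during
\begin{equation*}
[t_{n+1}-s,\,t_{n+1}-s+4\tau_n]\subset[t_{n+1},t_n].
\end{equation*}
While the cell runs, the field in $\Sigma_n$ is $c_n(\cdot+s)+\alpha e_2$. Before and after, the motion in $\Sigma_n$ is vertical and preserves area. By Proposition \ref{prop:Echo}, at all times $t$ of the pulse,
\begin{equation*}
\int_{\Sigma_n}\big|(Z_t^s(z)-z)\cdot e_1\big|^2\dd z\geq r_n^2\tau_n^2\,8^{k_n}\delta_{n+1}^2.
\end{equation*}
The pulse has integral $\tau_n^2$, and these layers have mass at least $\tau_n$ by \eqref{eq:Layers}. Integrating \eqref{eq:Identity} over $[t_{n+1},t_n]$, we find that $\alpha(t_n)$ is at least the left-hand side of \eqref{eq:Gain}. This contradiction proves \eqref{eq:Induction}.

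Now let $|u|=1$ almost everywhere. Then $y$ does not vanish identically on $[0,1/2]$, so $\alpha(1/2)>0$. For all large $n$, we get $\alpha(t_n)\geq\alpha(1/2)\geq\delta_n$. Descending induction with \eqref{eq:Induction} gives $\alpha(2)\geq\alpha(t_{n_\kappa})\geq\delta_{n_\kappa}$. Therefore $\Delta_\kappa\geq\delta_{n_\kappa}/\kappa>0$.

\smallskip
\textit{Item (a).} Existence and boundedness follow from Proposition \ref{prop:Char}, and so does uniqueness when $\kappa=0$. Let $\kappa>0$ and $|u|=1$, and let $\alpha,\tilde\alpha$ solve \eqref{eq:Fixed} with $\nu^0=\mu^0$. On $[0,1/2]$, identity \eqref{eq:Identity} reduces to $\dot\alpha=\kappa\alpha+\kappa y^2/2$. Hence $\alpha=\tilde\alpha$ there, and both are at least $\alpha_*:=\alpha(1/2)>0$ afterwards.

Consider two integral curves starting from the same point of $\supp\mu^0$, one for $\alpha$ and one for $\tilde\alpha$. They lie in the same invariant piece, so they see at most one cell, which runs after time $1/2$. For all but finitely many $n$, we have $|c_n|\leq\alpha_*/2$. While such a cell or its twin runs, both curves rise at speed at least $\alpha_*/2$, so each spends a time at most $44r_n/\alpha_*$ in its support. By \eqref{eq:CellBounds}, the cell adds at most $Cr_nk_n/(\tau_n\alpha_*)$ to the exponent in Gr\"onwall's estimate for the distance between the curves. This quantity is bounded in $n$.

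The finitely many other cells and the remaining terms of \eqref{eq:Layer} are uniformly Lipschitz on bounded sets. Therefore $|X_t^{\alpha,u}-X_t^{\tilde\alpha,u}|\leq C\int_0^t|\alpha-\tilde\alpha|$ on $\supp\mu^0$, with $C$ independent of the starting point. By \eqref{eq:Fixed} and Gr\"onwall's lemma, $\alpha=\tilde\alpha$.

\smallskip
\textit{Item (c).} In both cases, \eqref{eq:Fixed} has a unique solution for every control $u$ with values in $[-1,1]$. This is clear if $\kappa=0$. If $\nu^0$ is finitely supported, its atoms occupy finitely many invariant pieces, so they solve a finite system of ordinary differential equations with locally Lipschitz right-hand side.

Choose controls $u_j$ with values $\pm1$ such that $u_j\rightharpoonup^*u$, and let $\alpha_j$ be the corresponding solutions of \eqref{eq:Fixed}. They are bounded and equi-Lipschitz. By \eqref{eq:Continuity}, every limit point solves \eqref{eq:Fixed} for $u$. Hence the trajectories generated by $u_j$ converge uniformly to the one generated by $u$.
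\end{proof}

\begin{rmk}
The interaction $a(\cdot)$ is linear, and it is $1$-Lipschitz for every distance $W_q$ with $1\leq q\leq\infty$. So the threshold \eqref{eq:O} cannot be lowered by changing the Wasserstein exponent in $(iv)$, nor by asking that the dependence on the measure be smooth or small.
\end{rmk}

\section{Example of application}
\label{section:Example}

The evacuation problem of \cite[Section 5]{BF20} asks to maximise the mass $\mu(T)(\mathcal S)$ lying in a closed safe region $\mathcal S$ at the final time. With this payoff and our dynamics, convexification can turn the worst possible value into the best one.

\begin{prop}
Let $d\geq2$, and suppose that \eqref{eq:O} fails. There exist $T>0$, a map $V$ with divergence-free values satisfying \textnormal{(D$_\Phi$)}, a measure $\mu^0$ with a $C_c^\infty$ density, and a closed half-space $\mathcal S$ such that $\mu(T)(\mathcal S)=1$ for some relaxed trajectory from $\mu^0$, while $\mu(T)(\mathcal S)=0$ for every trajectory from $\mu^0$.
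\end{prop}

\begin{proof}
Take $\mu^0$ and $V:=V^1$ from Theorem \ref{thm:Gap} on $[0,2]$, and set $V(t,\mu):=\{a(\mu)e_2\}$ for $t>2$. At time $2$, all relaxed trajectories are supported in a common ball $B(0,R)$. Let $\mathcal S:=\{x_2\leq R+1\}$. Between times $2$ and $T$, the crowd is translated by $a(\mu(2))(e^{T-2}-1)e_2$. The relaxed trajectory $\bar\mu(\cdot)$ therefore stays in $\{x_2\leq R\}$. If $T$ is so large that $\Delta_1(e^{T-2}-1)\geq2R+2$, every trajectory ends in $\{x_2\geq R+2\}$.
\end{proof}

In this proof, the final supports lie at distance at least $1$ from the boundary of $\mathcal S$. The values $0$ and $1$ are thus unchanged if the indicator of $\mathcal S$ is mollified at scale $1/2$. For that smooth payoff, Theorem \ref{thm:Gap}(c) shows that the original and relaxed problems have the same value for every finite crowd. Along any sequence of empirical measures converging to $\mu^0$, at least one of the two mean-field values is therefore not the limit of the corresponding finite-agent values.

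\section{Future work}

Two questions remain open. First, the density $\mu^0$ is tuned to the drift, and we do not know whether a gap can persist on an open set of smooth initial densities. Second, our planar drift depends on time. It would be interesting to know whether \eqref{eq:O} is still necessary for systems of the form \eqref{eq:System} with an autonomous divergence-free drift in the plane.

\end{document}
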